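\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\startpara}[1]{\vskip6pt\noindent{\bf #1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Punc}{\mathcal{P}}
\newcommand{\Pv}{\mathcal{P}^{\mathrm{v}}}
\newcommand{\distr}{\mathcal{D}}
\newcommand{\Vup}{\overline{V}}

\begin{document}

\title{A Short Proof of Value Equivalence for\\
Zero-sum Interval Concurrent Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Value Equivalence for Zero-sum ICSGs}
\institute{}
\maketitle

\begin{abstract}
In an interval concurrent stochastic game (ICSG), players move simultaneously
on a known graph whose transition probabilities are given only up to intervals.
The value equivalence theorem of He and Parker states that, in the zero-sum
case, it does not matter whether an adversarial nature picks the probabilities
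before or after the players pick their strategies. We prove this directly from
the minimax theorem for matrices, with no auxiliary game for nature and no
determinacy theorem for infinite games. The proof allows history-dependent
strategies. It covers probabilistic reachability, and reachability rewards of
either sign provided that the expectations in the statement exist.
Finite-horizon objectives, with time-varying nature, follow as special cases.
\end{abstract}

\section{Introduction}

Controllers that share an environment with other agents are commonly analysed
using \emph{concurrent stochastic games} (CSGs)~\cite{Sha53}. The probabilities
in such a model tend to be estimates, so a useful guarantee must survive errors
in them. For this purpose He and Parker~\cite{HP26} introduced \emph{interval
CSGs} (ICSGs), where an adversary called \emph{nature} selects each probability
from an interval.

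A robust guarantee lets nature respond to the players' strategies, whereas
algorithms are easier to design when nature goes first. Theorem~1
of~\cite{HP26} says that the two orders give the same value in zero-sum ICSGs.
Its proof builds a larger game, the \emph{adversarial expansion}, in which
nature has states of its own. It transfers paths, probabilities, rewards,
strategies and values between the two games, makes the action sets finite, and
applies Martin's determinacy theorem~\cite{Mar98} twice. It also works with
memoryless strategies throughout, on the basis of~\cite[Lemma~1]{HP26}.

\startpara{Contributions and challenges}
We give a short, self-contained proof that dispenses with these steps. The idea
is that a single vector satisfying a one-step inequality tells both player~2
and nature what to do, so that they can announce their choices in advance. For
probabilistic reachability, the player-first value is itself such a vector. For
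reachability rewards, player~2 must also make the play reach the target, which
calls for a \emph{strict} inequality. We obtain one from a single decreasing
iteration.

Two points need care. First, player~1 cannot be assumed memoryless
(Example~\ref{eg:hide}), so we allow all strategies, as the statement
in~\cite{HP26} does. Second, with negative rewards an expectation may have the
undefined form $\infty-\infty$. We assume only that this does not happen, which
the statement needs in order to have a meaning. Robust determinacy comes out of
the proof as a by-product. The results of~\cite{HP26} on equilibria and
nonzero-sum games are outside our scope.

\startpara{Related work}
The closest work is~\cite{HP26}, which has the only earlier proof that we know
of. Undiscounted objectives have also been studied for robust Markov decision
processes~\cite{MWW25,HPTAJ26} and polytopal turn-based games~\cite{CD25}. Our
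ingredients are classical. Letting nature minimise against a value vector is
the basis of robust dynamic programming~\cite{Iye05,NE05}. For probabilistic
reachability we merely insert this minimisation into the usual argument for
CSGs (see, e.g.,~\cite{EY08}). Certifying a value by nearby vectors that satisfy
strict inequalities is Everett's method for recursive games~\cite{Eve57}. Small
extra rewards are a familiar way to force termination~\cite{CFKPS13,Ber17}, and
iterating downwards from a guess just above the value resembles optimistic
value iteration~\cite{HK20,HPTAJ26}. Randomising with summable probabilities, as
in Lemma~\ref{lem:one} and Example~\ref{eg:hide}, follows the spoiling
strategies of~\cite{AHK07}.

\section{Preliminaries}

We write $\distr(Y)$ for the distributions on a finite set $Y$,
$m\wedge n=\min(m,n)$ and $x^{\pm}=\max(\pm x,0)$, and we set $0\cdot\infty=0$.

\subsection{Matrix Games}

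The minimax theorem~\cite{vN28} states that every finite real matrix $Z$
satisfies
\[
\max_{x}\min_{j}\sum_i x(i)Z(i,j)=\min_{y}\max_{i}\sum_j y(j)Z(i,j),
\]
where $x$ and $y$ range over distributions on the rows and the columns. This
number is the \emph{value} of $Z$, and any $x$ or $y$ attaining it is
\emph{optimal}.

\subsection{Interval Concurrent Stochastic Games}

\begin{definition}[ICSG~\cite{HP26}]
A two-player \emph{ICSG} has a finite state set $S$ and finite nonempty action
sets $A_1(s),A_2(s)$ for $s\in S$. Each state $s$ and joint action
$a\in A_1(s)\times A_2(s)$ has a reward $r(s,a)\in\reals$ and a nonempty polytope
\[
\Punc_{sa}=\{p\in\distr(S)\mid \check P_{sat}\le p(t)\le\hat P_{sat}
\text{ for all }t\in S\},
\]
where the bounds lie in $[0,1]$ and $\check P_{sat}=0$ iff $\hat P_{sat}=0$.
\end{definition}

All members of $\Punc_{sa}$ thus have the same support, the \emph{successors} of
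$(s,a)$. Each successor has probability at least $\delta>0$, the least positive
lower bound in the game. Nature picks a \emph{resolution}
$P\in\Punc=\prod_{s,a}\Punc_{sa}$. Let $\Pv$ be the finite set of resolutions in
which every $P_{sa}$ is a vertex of $\Punc_{sa}$.

A \emph{strategy} $\sigma_i\in\Sigma_i$ maps each finite history of states and
joint actions to a distribution on the actions available to player~$i$. It is
\emph{memoryless}, written $\sigma_i\in\Sigma_i^{\mathrm m}$, if only the last
state matters. A state $s$, a \emph{profile} $\sigma=(\sigma_1,\sigma_2)$ and a
resolution $P$ determine a random play $s_0a^0s_1a^1\ldots$ with $s_0=s$, law
$\Prob_s^{\sigma,P}$ and expectation $\E_s^{\sigma,P}$. We drop the indices once
they are fixed. \emph{Round} $n\ge1$ leads from $s_{n-1}$ to $s_n$.

Let $R_n=\sum_{i<n}r(s_i,a^i)$. Given a target set $T\subseteq S$, let
$\tau=\inf\{n\mid s_n\in T\}$. The two infinite-horizon objectives are:
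\begin{itemize}
\item \emph{Probabilistic reachability}: $X=1$ if $\tau<\infty$, and $X=0$
otherwise. Rewards play no role here, so we set $r=0$.
\item \emph{Reachability reward}: $X=R_\tau$ if $\tau<\infty$, and $X=\infty$
otherwise.
\end{itemize}
We say that \emph{expectations exist} if there are no $s,\sigma,P$ for which
$\E[X^+]$ and $\E[X^-]$ are both infinite. This is automatic when $r\ge0$.

\section{Zero-sum ICSGs}

Player~1 maximises $X$, while player~2 and nature minimise it.

\startpara{Player-first vs.\ nature-first semantics}
We compare the player-first value $V$ with the value $\Vup$ obtained when both
minimisers commit first, and to simple choices:
\[
V(s)=\sup_{\sigma_1\in\Sigma_1}\inf_{\sigma_2\in\Sigma_2}\inf_{P\in\Punc}
\E_s^{\sigma,P}[X],
\qquad
\Vup(s)=\min_{P\in\Pv}\inf_{\sigma_2\in\Sigma_2^{\mathrm m}}
\sup_{\sigma_1\in\Sigma_1}\E_s^{\sigma,P}[X].
\]

\begin{theorem}[Value equivalence]\label{thm:main}
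Let $X$ be a probabilistic reachability objective, or a reachability reward
objective for which expectations exist. Then, for every $s\in S$,
\[
\sup_{\sigma_1\in\Sigma_1}\inf_{\sigma_2\in\Sigma_2}\inf_{P\in\Punc}
\E_s^{\sigma,P}[X]
=\inf_{P\in\Punc}\sup_{\sigma_1\in\Sigma_1}\inf_{\sigma_2\in\Sigma_2}
\E_s^{\sigma,P}[X]
=\Vup(s).
\]
\end{theorem}

The first equality is~\cite[Theorem~1]{HP26}. Since $\sup\inf\le\inf\sup$, the
middle term lies between $V(s)$ and $\Vup(s)$. \emph{It therefore suffices to
prove $\Vup\le V$.} The quantity
$\inf_{\sigma_2}\sup_{\sigma_1}\inf_P\E_s^{\sigma,P}[X]$ lies between them too,
so robust determinacy~\cite[Definition~6]{HP26} will follow as well.

By the definition of $V$, for each real $m<V(t)$ player~1 has a strategy that
\emph{secures} $m$ from $t$, meaning that $\E_t^{\sigma,P}[X]\ge m$ for all
$\sigma_2$ and $P$. She can start this strategy afresh after any history that
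ends in $t$.

\startpara{The one-step operator}
For $u:S\to\reals\cup\{\infty\}$, define
\begin{align*}
Z^u_s(a)&=r(s,a)+\min_{p\in\Punc_{sa}}\sum_{t}p(t)u(t),\\
Fu(s)&=\min_{y\in\distr(A_2(s))}\ \max_{a_1\in A_1(s)}\
\sum_{a_2}y(a_2)Z^u_s(a_1,a_2).
\end{align*}
The minimum over $p$ is attained at a vertex, and is infinite exactly when
$u=\infty$ at some successor. So $Fu(s)$ is the value of the matrix formed by
the \emph{finite columns} of $Z^u_s$, those with no infinite entry, and is
$\infty$ if there are none. Clearly $F$ is monotone, and
$F(u+\lambda)=Fu+\lambda$ for constants $\lambda\in\reals$.

\begin{lemma}[Committing first]\label{lem:two}
Let $u:S\to\reals\cup\{\infty\}$ and $\gamma\ge0$ satisfy
$Fu+\gamma\le u<\infty$ on a set $U\subseteq S$, and let
$\theta=\inf\{n\mid s_n\notin U\}$. There are $P\in\Pv$ and
$\sigma_2\in\Sigma_2^{\mathrm m}$ such that, for all $\sigma_1$, $s\in U$ and $n$,
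\begin{equation}\label{eq:super}
\E_s^{\sigma,P}\big[R_{n\wedge\theta}+\gamma\,(n\wedge\theta)
+u(s_{n\wedge\theta})\big]\le u(s).
\end{equation}
\end{lemma}

\begin{proof}
For each $t$ and $a$, let $P_{ta}$ be a vertex attaining the minimum in
$Z^u_t(a)$, and let $\sigma_2(t)$ attain the minimum in $Fu(t)$. After any
history with $n<\theta$, whatever player~1 does, the conditional expectation of
$r(s_n,a^n)+\gamma+u(s_{n+1})$ is at most $Fu(s_n)+\gamma\le u(s_n)$. Hence the
left side of~\eqref{eq:super} is nonincreasing in $n$, and it equals $u(s)$ at
$n=0$. \qed
\end{proof}

\startpara{Probabilistic reachability}
Here the lemma applies to $V$ itself.

\begin{proof}[of Theorem~\ref{thm:main}, probabilistic reachability]
From $s\notin T$, let player~1 play optimally in $Z^V_s$ for one round and then
secure $V(s_1)-\varepsilon$. This secures $FV(s)-\varepsilon$, so $FV\le V$ on
$S\setminus T$. Apply Lemma~\ref{lem:two} with $u=V$, $U=S\setminus T$ and
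$\gamma=0$. As $V\ge0$, with $V=1$ on $T$, we get
\[
\Prob(\tau\le n)\le\E[V(s_{n\wedge\tau})]\le V(s)
\]
for all $\sigma_1$ and $n$. Letting $n\to\infty$ gives $\Vup(s)\le V(s)$. On $T$
both values are~$1$. \qed
\end{proof}

\startpara{Reachability rewards}
Now let $X$ be a reachability reward for which expectations exist. The sign of
the rewards enters only through the following bounds. For $r\ge0$ they hold
trivially with $C_P=0$. Appendix~\ref{app:signed} proves them in general.

\begin{lemma}[Bounded losses]\label{lem:loss}
For each $P\in\Punc$ there is a real $C_P\ge0$ such that, for all $s$ and
$\sigma$:
\begin{enumerate}
\item[(a)] $\E_s^{\sigma,P}[X^-]\le C_P$;
\item[(b)] $\E_s^{\sigma,P}[R_\theta]\ge-C_P$ for every bounded stopping time
$\theta\le\tau$ such that, almost surely, some path leads from $s_\theta$ to $T$.
\end{enumerate}
\end{lemma}

Let $W=\{s\notin T\mid V(s)<\infty\}$. From each state of $W$ some path leads to
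$T$, since otherwise $X=\infty$ on every play from it. Call $u$
\emph{admissible} if it is real on $W$, zero on $T$ and $\infty$ elsewhere.

\begin{lemma}[What player 1 can secure]\label{lem:one}
If $u$ is admissible and $u\le Fu$ on $W$, then $u\le V$ on $W$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. For each $n\ge1$ we choose distributions $x_{n,t}$ on
$A_1(t)$ and a real $M_n$ such that
\begin{equation}\label{eq:sub}
\sum_{a_1}x_{n,t}(a_1)\,Z^{w_n}_t(a_1,a_2)\ge u(t)-\varepsilon2^{-n}
\qquad\text{for all }t\in W,\ a_2\in A_2(t),
\end{equation}
where $w_n$ is $u$ with $\infty$ replaced by $M_n$. To do so, take an optimal
distribution against the finite columns of $Z^u_t$ (any distribution if there
are none) and perturb it slightly to have full support. This
gives~\eqref{eq:sub} for the finite columns. Then take $M_n$ large. The finite
entries of $Z^u_t$ are unchanged in $Z^{w_n}_t$ and the others tend to $\infty$
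with $M_n$, because $\delta>0$, so~\eqref{eq:sub} holds for the remaining
columns too.

Start at $s\in W$ and let $\theta\le\tau$ be the first time outside $W$. In each
round $n\le\theta$, player~1 plays $x_{n,s_{n-1}}$. If $s_\theta\notin T$ then
$V(s_\theta)=\infty$, and she goes on to secure $M_\theta$ from there.

Fix any $\sigma_2$ and $P$. If $\Prob(\tau=\infty)>0$ then $\E[X]=\infty$, so
suppose that $\tau<\infty$ almost surely. Put $Y_0=u(s)$ and
$Y_n=R_n+w_n(s_n)$. Summing~\eqref{eq:sub} over the rounds gives
$\E[Y_{n\wedge\theta}]\ge u(s)-\varepsilon$. Now condition on the history up to
time $n\wedge\theta$. If $\theta\le n$, the conditional expectation of $X$ is at
least $Y_\theta$ by construction. If $\theta>n$, it is at least
$R_n-C_P=Y_n-u(s_n)-C_P$ by Lemma~\ref{lem:loss}(a). Hence
\[
\E[X]\ge u(s)-\varepsilon-\big(C_P+\max\nolimits_W u\big)\,\Prob(\theta>n).
\]
The last term vanishes as $n\to\infty$, so her strategy secures
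$u(s)-\varepsilon$. \qed
\end{proof}

To finish, we iterate $F$ with a vanishing surcharge under a cap $c>V$.
Lemma~\ref{lem:one} will force the iterates strictly below the cap, where
Lemma~\ref{lem:two} applies.

\begin{proof}[of Theorem~\ref{thm:main}, reachability reward]
Outside $W$ the inequality $\Vup\le V$ is trivial, so assume $W\neq\emptyset$.
Fix an admissible $c$ with $c>V$ on $W$. It suffices to show $\Vup\le c$ on $W$.
Define admissible vectors by
\[
u_0=c,\qquad u_j=\min\{c,\ Fu_{j-1}+1/j\}\quad\text{on }W\quad(j\ge1).
\]
We have $u_1\le u_0$, so the sequence is nonincreasing by the monotonicity of
$F$. On $U_j=\{s\in W\mid u_j(s)<c(s)\}$ it follows that
$u_j=Fu_{j-1}+1/j\ge Fu_j+1/j$.

Take $P$, $\sigma_2$ and $\theta$ from Lemma~\ref{lem:two} for $u_j$, $U_j$ and
$\gamma=1/j$, and fix any $\sigma_1$ and $s\in U_j$. Since $u_j(s)$ is
finite,~\eqref{eq:super} shows that $s_{n\wedge\theta}\in W\cup T$ almost surely.
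Lemma~\ref{lem:loss}(b) then gives $\E[R_{n\wedge\theta}]\ge-C$, where
$C=\max_{P'\in\Pv}C_{P'}$. So~\eqref{eq:super} bounds $\E[n\wedge\theta]$
independently of $n$, and $\E[\theta]<\infty$. As
$|R_{n\wedge\theta}|\le\theta\max|r|$ and $u_j=c$ outside $U_j$, dominated
convergence yields
\begin{equation}\label{eq:exit}
-C+\min\nolimits_S c\ \le\ \E[R_\theta+c(s_\theta)]\ \le\ u_j(s).
\end{equation}

Thus the $u_j$ are bounded below, uniformly in $j$, and converge to an
admissible $u$. Passing to the limit in $u_j\le Fu_{j-1}+1/j$ gives $u\le Fu$ on
$W$. By Lemma~\ref{lem:one}, $u\le V<c$ on $W$, and so $U_j=W$ for some $j$. For
this $j$ we have $s_\theta\in T$ almost surely, and~\eqref{eq:exit} says that
$\E[X]\le u_j(s)<c(s)$ for all $\sigma_1$ and $s\in W$. Hence $\Vup\le c$ on $W$.
\qed
\end{proof}

The strategy in Lemma~\ref{lem:one} counts rounds. The hide-or-run
game~\cite{AHK07} shows that memory is needed even without uncertainty. In
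particular, the assertion of~\cite[Lemma~1]{HP26} that player~1 has a memoryless
optimal strategy does not hold in general.

\begin{example}[Player 1 needs memory]\label{eg:hide}
Take a reachability reward with $r=0$. At $s$, player~1 waits or throws, and
player~2 hides or runs. The pair (wait, hide) stays at $s$, the pair
(throw, run) leads to a sink outside $T$, and the other two pairs lead to $T$. A
memoryless player~1 secures only $0$: player~2 runs if she never throws, and
otherwise hides forever. If she instead throws with probability $2^{-n}$ in
round $n$, then $T$ is missed with positive probability against every
$\sigma_2$. So $V(s)=\infty$.
\end{example}

\startpara{Finite-horizon properties}
For a horizon $k$, the objectives are \emph{bounded probabilistic reachability}
($X=1$ if $\tau\le k$, and $0$ otherwise) and \emph{bounded cumulative reward}
($X=R_k$). As in~\cite{HP26}, nature is now \emph{time-varying}: it picks a
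resolution for each of the $k$ rounds.

\begin{corollary}[Finite-horizon value equivalence]
For both finite-horizon objectives, with arbitrary real rewards and time-varying
nature, the player-first and nature-first values coincide.
\end{corollary}

\begin{proof}
Record the number of rounds played in the state, and make the states of
$S\times\{k\}$ absorbing. The resolutions of this ICSG are the time-varying
resolutions of the original. The first objective becomes probabilistic
reachability of $T\times\{0,\dots,k\}$. The second becomes a reachability reward
with target $S\times\{k\}$, whose expectations exist because it is bounded. Apply
Theorem~\ref{thm:main}. \qed
\end{proof}

\section{Conclusion}

Value equivalence for zero-sum ICSGs follows from the minimax theorem and
one-step inequalities on the original state space. For the objectives of
Theorem~\ref{thm:main}, the argument also shows that nature loses nothing by
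announcing a vertex resolution, and that player~2 loses arbitrarily little by
announcing a memoryless strategy. Nature chooses separately for each state and
joint action in Lemma~\ref{lem:two}, so uncertainty sets that couple these
choices would need a different argument.

\appendix

\section{Proof of Lemma~\ref{lem:loss} for Rewards of Either Sign}
\label{app:signed}

Fix $P$, and put $d=|S|$ and $\rho=\max|r|$.

\startpara{Part (a)}
Since $S$ is finite, it suffices to bound $\E_s^{\sigma,P}[X^-]$ over $\sigma$
for a fixed $s$.

Suppose first that some profile $\sigma^0$ misses $T$ from $s$ with positive
probability. If there is no bound, choose profiles $\sigma^j$ with
$\E_s^{\sigma^j,P}[X^-]\ge4^j$ for $j\ge1$. Let each player $i$ independently
draw $j\ge0$ with probability $2^{-j-1}$ and follow $\sigma_i^j$. As
usual~\cite{Kuh53}, this is realised by a strategy in $\Sigma_i$: after a history
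$h$, average the $\sigma_i^j(h)$ with weights proportional to $2^{-j-1}$ times
the product of the probabilities that $\sigma_i^j$ gave to player~$i$'s actions
along $h$. Both players draw $j$ with probability $4^{-j-1}$. So the resulting
profile has $\E[X^+]=\infty$, thanks to $j=0$, and
$\E[X^-]\ge\sum_{j\ge1}4^{-j-1}4^j=\infty$. This contradicts the existence of
expectations.

Suppose instead that every profile reaches $T$ from $s$ almost surely. Let
$D_0=S\setminus T$, and let $D_{j+1}$ consist of the states of $D_0$ that have a
joint action with all successors in $D_j$. These sets decrease, so
$D_{d+1}=D_d$. From $D_d$ the players can jointly avoid $T$ forever, so no path
from $s$ visits $D_d$ before $T$. By induction on $j$, from a state outside $D_j$
every profile reaches $T$ within $j$ rounds with probability at least
$\delta^j$. Hence $\Prob(\tau>md)\le(1-\delta^d)^m$ for all $m$, and
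$\E[X^-]\le\rho\,\E[\tau]\le\rho d\delta^{-d}$.

\startpara{Part (b)}
Let $K=\sup_{s,\sigma}\E_s^{\sigma,P}[X^-]$, which we have just shown to be
finite. Modify $\sigma$ so that, from time $\theta$, the players use the joint
actions of a shortest path from $s_\theta$ to $T$. The law of $R_\theta$ is
unchanged. Given the history up to $\theta$, that path is followed with
probability at least $\delta^d$, and then $X\le R_\theta+d\rho$. So, for the
modified profile,
\[
K\ge\E[X^-]\ge\delta^d\,\E\big[(R_\theta+d\rho)^-\big]
\ge\delta^d\big(-\E[R_\theta]-d\rho\big).
\]
Both parts therefore hold with $C_P=K\delta^{-d}+d\rho$. \qed

\end{document}
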